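# Linearly bi-parameterized quadratic recourse: a short proof of a corrected convergence theorem and a counterexample to the original

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Cui, Pang, and Sen proposed a regularization, convexification, and sampling (RCS) algorithm for two-stage stochastic programs with linearly bi-parameterized quadratic recourse. Their main theorem asserts that, with probability 1, every accumulation point of the iterates is a generalized critical point. We show by a deterministic example in three variables that this assertion is false as stated. We then give a short, self-contained proof of a corrected theorem, under their assumptions on the problem and weaker conditions on the regularization parameters and sample sizes. The assertion holds once a sparse set of iterates is discarded. It holds for the whole sequence under their range condition, under a complementary full-rank condition, or after a rescaling of the proximal parameter. The second assertion of their theorem, directional stationarity under the range condition, is proved at full strength.

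**Key words.** two-stage stochastic programming, difference-of-convex, generalized critical point, counterexample

**AMS subject classifications.** 90C15, 90C26

## 1. Introduction

In a classical two-stage stochastic program, the first-stage decision enters the second stage through the constraints alone, and the recourse function is convex. Convexity is lost when that decision also changes the second-stage costs, as a price does. Liu, Cui, Pang, and Sen [11] designed the RCS algorithm for such problems. Its convergence theorem, [11, Theorem 5.6], is the main result of their paper.

The aim of this paper is a simpler proof of that theorem. This aim cannot be met for the statement as printed, because its first assertion is false (Theorem 6.1). We therefore prove a corrected statement (Theorem 5.3). It contains the second assertion in full. It also recovers the first assertion under any one of three additional conditions and, in general, outside a sparse set of iterations. No lemma of [11] is used.

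## 2. The setting and literature review

The problem is

$$\underset{x\in X}{\text{minimize}}\quad \zeta(x)\triangleq\varphi(x)+\mathbf E_{\tilde\xi}\big[\psi_0(x,\tilde\xi)\big],\qquad X\subseteq\mathbb R^{n_1}.\tag{2.1}$$

For $\alpha\ge0$, put $Q_\alpha\triangleq Q+\alpha\mathbb I$ and $\psi_\alpha(x,\xi)\triangleq\bar\psi_\alpha(x,x,\xi)$, where

$$\begin{aligned}\bar\psi_\alpha(x,z,\xi)&\triangleq\min_{y\in Y(x,\xi)}q_\alpha(z,y,\xi),\\ q_\alpha(z,y,\xi)&\triangleq[f(\xi)+G(\xi)z]^\top y+\tfrac12y^\top Q_\alpha y,\\ Y(x,\xi)&\triangleq\{y\in\mathbb R^{n_2}\mid A(\xi)x+Dy\ge b(\xi)\}.\end{aligned}\tag{2.2}$$

The function $\bar\psi_\alpha$ is convex in $x$, as a partial minimum of a jointly convex function. It is concave in $z$, as a minimum of affine functions.

The assumptions are those of [11]. Assumptions (A)–(E) are in force throughout, and (F) only where stated.

**(A)** *$X$ is nonempty, compact, and convex; $\varphi$ is convex and Lipschitz on $X$; $Q$ is symmetric positive semidefinite.*

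**(B)** *For almost all $\xi$, $\psi_0(\bullet,\xi)$ is finite on $X$.*

**(C)** *$f$, $G$, $A$, and $b$ are essentially bounded.*

**(D)** *$Dv\ge0$ and $Qv=0$ imply $v=0$.*

**(E)** *For almost all $\xi$, $D^\top\lambda=0$ and $\lambda\ge0$ imply $A(\xi)^\top\lambda=0$.*

**(F)** *For almost all $\xi$, $\operatorname{Range}G(\xi)\subseteq\operatorname{Range}Q$.*

The Lipschitz property in (A) is [11, (2.3)]. It lets us regard $\varphi$ as a finite convex function on $\mathbb R^{n_1}$. We discard a null set of realizations once and for all, and often omit the argument $\xi$.

Let $\Psi(x,z)\triangleq\mathbf E_{\tilde\xi}[\bar\psi_0(x,z,\tilde\xi)]$. A point $x\in X$ is a *generalized critical point* if

$$0\in\partial\varphi(x)+\partial_x\Psi(x,x)-\partial_z(-\Psi)(x,x)+\mathcal N(x;X),\tag{2.3}$$

where $\mathcal N(x;X)$ is the normal cone. It is *d-stationary* if $\zeta'(x;z-x)\ge0$ for all $z\in X$, and *C-stationary* if the same holds for Clarke's directional derivative.

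The algorithm, recalled in section 3, uses sample sizes $L_\nu$ and a nonincreasing sequence $\alpha_\nu\to0$ of nonnegative scalars. With $\rho_{\min}(Q)$ the least eigenvalue of $Q$, it requires $\sigma_\nu\triangleq\alpha_\nu+\rho_{\min}(Q)>0$. Theorem 5.6 of [11] assumes

$$\liminf_{\nu\to\infty}\sigma_\nu\sqrt\nu>0,\qquad\sum_\nu\frac1{\sigma_\nu^2\sqrt{L_\nu}}<\infty,\tag{2.4}$$

and makes two assertions, each with probability 1:

1. Every accumulation point of the iterates $\{x^\nu\}$ is a generalized critical point.
2. Under (F), every accumulation point is d-stationary or, equivalently, C-stationary.

Step 4 of the proof in [11] infers $\sqrt\nu\,\|x^{\nu+1}-x^\nu\|\to0$ from $\sum_\nu\|x^{\nu+1}-x^\nu\|^2<\infty$. This follows only along a subsequence, and section 6 shows that the gap cannot be closed.

We know of no other proof of the theorem and of no earlier correction. Functions with the convex-concave structure above are studied further in [4]. Li and Cui [9] treat more general recourse by a different algorithm.

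Several of our tools are borrowed.

- The lifted function (2.2), definition (2.3), and the plan of proving descent before passing to the limit come from [11].
- Reading a difference-of-convex step as a proximal step is a known device; see [7].
- Lemma 5.1 uses the replace-one stability argument of [3, 12]. It was applied to minibatch proximal methods in [14] and, closest to our use, by Deng and Gao [6].
- Step 4 of section 5.3 adapts a classical argument for diminishing step sizes; see [2].
- Spiraling descent trajectories are classical [1]. Tao [13] realized one by Whitney extension for a variable-smoothing method, and our example uses the same technique. All accumulation points in [13] are stationary. A circle of nonstationary accumulation points for the DFP method appears in [10].

Our contributions are the counterexample and the short proof of the corrected theorem. The proof works with function values, through the gap function (4.1). It dispenses with the multiplier bounds, directional derivative formulas, measurable subgradient selections, and intermediate iterates of [11]. In place of (2.4) it needs only

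$$\sum_\nu\sigma_\nu=\infty,\qquad\sum_\nu\frac1{\sigma_\nu L_\nu}<\infty.\tag{2.5}$$

These conditions follow from (2.4), since $\sigma_\nu\le\sigma_0$ and $L_\nu\ge1$.

## 3. The combined RCS approach

We write $\|v\|_H^2\triangleq v^\top Hv$. The letters $C$ and $c$ denote positive constants that may change from line to line and never depend on $\nu$ or $\xi$.

### 3.1. Regularization

**Lemma 3.1.** *Let $B\subset\mathbb R^{n_1}$ be a closed ball. For $x,z\in B$ and $\alpha\in[0,\alpha_0]$, the minimum in (2.2) is attained, and*

$$|\bar\psi_\alpha|\le C,\qquad0\le\bar\psi_\alpha-\bar\psi_0\le C\alpha.$$

*Moreover, $\bar\psi_\alpha(\bullet,\bullet,\xi)$ is $C$-Lipschitz on $B\times B$.*

*Proof.* By Farkas' lemma, $Y(x)\ne\emptyset$ if and only if $\lambda^\top(b-Ax)\le0$ for all $\lambda\ge0$ with $D^\top\lambda=0$. By (E) this condition does not depend on $x$, so by (B) it holds for every $x$. Hoffman's error bound [8] then gives a constant $c_D$, depending only on $D$, such that

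$$\operatorname{dist}(y,Y(x))\le c_D\,\|(b-Ax-Dy)_+\|\quad\text{for all }x,y.$$

Taking $y=0$ yields a feasible point of norm at most $C$, so $\bar\psi_\alpha\le C$.

By (D) and homogeneity, $y^\top Qy+\|(-Dy)_+\|^2\ge c\|y\|^2$ for all $y$. On $Y(x)$ we have $\|(-Dy)_+\|\le\|Ax-b\|\le C$, and therefore $q_\alpha(z,y)\ge\frac c2\|y\|^2-C\|y\|-C$. Hence minimizers exist and have norm at most $C$, and $|\bar\psi_\alpha|\le C$. Clearly $\bar\psi_0\le\bar\psi_\alpha$. Inserting a minimizer of $q_0$ into $q_\alpha$ gives $\bar\psi_\alpha\le\bar\psi_0+C\alpha$.

Finally, let $y$ be optimal at $(x,z)$, and let $x',z'\in B$. The error bound gives $y'\in Y(x')$ with $\|y'-y\|\le C\|x'-x\|$. Since $q_\alpha$ is uniformly Lipschitz on bounded sets,

$$\bar\psi_\alpha(x',z')\le q_\alpha(z',y')\le\bar\psi_\alpha(x,z)+C\big(\|x'-x\|+\|z'-z\|\big).\qquad\square$$

In particular, $\Psi$ is finite and continuous everywhere. From now on $B$ is a fixed ball containing $\{2x-z\mid x,z\in X\}$, and hence $X$.

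### 3.2. Convexification and sampling

When $Q_\alpha$ is positive definite, completing the square gives

$$\psi_\alpha(x)=\min_{y\in Y(x)}\tfrac12\big\|y+Q_\alpha^{-1}(f+Gx)\big\|_{Q_\alpha}^2-\tfrac12\|f+Gx\|^2_{Q_\alpha^{-1}}.$$

This is a difference of two convex functions of $x$. The algorithm linearizes the second at $x^\nu$. That function is quadratic, so the resulting convex model is

$$m_\nu(x,\xi)\triangleq\psi_{\alpha_\nu}(x,\xi)+\tfrac12\|x-x^\nu\|^2_{W_\nu(\xi)},\qquad W_\nu\triangleq G^\top Q_{\alpha_\nu}^{-1}G.$$

**The RCS algorithm.** Fix $x^0\in X$ and $\gamma>0$. At iteration $\nu$, draw iid samples $\xi^{\nu,1},\dots,\xi^{\nu,L_\nu}$ independently of the past. With $\widehat{\mathbf E}_\nu$ denoting their average, set

$$x^{\nu+1}=\operatorname*{argmin}_{x\in X}\ \varphi(x)+\widehat{\mathbf E}_\nu[m_\nu(x,\bullet)]+\frac1{2\gamma_\nu}\|x-x^\nu\|^2.\tag{3.1}$$

The choice $\gamma_\nu=\gamma$ is the algorithm of [11]. We also allow $\gamma_\nu=\gamma\sigma_\nu$, and call this the *scaled* algorithm.

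Define $\Psi_\nu(x,z)\triangleq\widehat{\mathbf E}_\nu[\bar\psi_{\alpha_\nu}(x,z,\bullet)]$ and $H_\nu\triangleq\gamma_\nu^{-1}\mathbb I+\widehat{\mathbf E}_\nu[W_\nu]$. Then (3.1) is a proximal point step in a variable metric:

$$x^{\nu+1}=\operatorname*{argmin}_{x\in X}\ \varphi(x)+\Psi_\nu(x,x)+\tfrac12\|x-x^\nu\|_{H_\nu}^2.\tag{3.2}$$

For both choices of $\gamma_\nu$ we have $\gamma_\nu\le C$ and $\|H_\nu\|\le C/\sigma_\nu$. We write

$$d^\nu\triangleq x^{\nu+1}-x^\nu,\qquad r^\nu\triangleq H_\nu d^\nu.$$

## 4. Generalized critical points

### 4.1. A gap function

Reflecting the concave argument of $\Psi$ about $x$ turns (2.3) into a statement about function values. For $x\in X$, let

$$\Gamma(x)\triangleq\max_{z\in X}\big\{\varphi(x)+\Psi(x,2x-z)-\varphi(z)-\Psi(z,x)\big\}.\tag{4.1}$$

**Lemma 4.1.** *The function $\Gamma$ is continuous and nonnegative, and it vanishes exactly at the generalized critical points.*

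*Proof.* Continuity follows from that of $\varphi$ and $\Psi$ and the compactness of $X$. For fixed $x$, the function $\theta(z)\triangleq\varphi(z)+\Psi(z,x)-\Psi(x,2x-z)$ is a sum of three finite convex functions, and $\Gamma(x)=\theta(x)-\min_X\theta$. By the sum rule, (2.3) reads $0\in\partial\theta(x)+\mathcal N(x;X)$. This says that $x$ minimizes $\theta$ on $X$. $\square$

The same reflection bounds the growth of the recourse function.

**Lemma 4.2.** *For fixed $x,z\in X$, $\xi$, and $\alpha\in[0,\alpha_0]$, as $t\downarrow0$,*

$$\psi_\alpha(x+t(z-x))\le\psi_\alpha(x)+t\big[\bar\psi_\alpha(z,x)-\bar\psi_\alpha(x,2x-z)\big]+O(t^2).$$

*Proof.* Put $h\triangleq z-x$. Let $y$ and $y'$ attain $\bar\psi_\alpha(x,x)$ and $\bar\psi_\alpha(z,x)$, respectively. Then $y_t\triangleq(1-t)y+ty'$ lies in $Y(x+th)$, so

$$\begin{aligned}\psi_\alpha(x+th)&\le q_\alpha(x,y_t)+t(Gh)^\top y_t\\&\le(1-t)\psi_\alpha(x)+t\bar\psi_\alpha(z,x)+t(Gh)^\top y+O(t^2).\end{aligned}$$

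Now eliminate $(Gh)^\top y$ using $\bar\psi_\alpha(x,x-h)\le q_\alpha(x-h,y)=\psi_\alpha(x)-(Gh)^\top y$. $\square$

### 4.2. Directional stationarity

**Proposition 4.3.** *Under (F), d-stationarity and C-stationarity coincide, and every generalized critical point is d-stationary.*

*Proof.* Let $Q^+$ be the pseudoinverse of $Q$, and let $M\triangleq\mathbf E_{\tilde\xi}[G^\top Q^+G]$. By (F),

$$q_0(z,y)+\tfrac12z^\top G^\top Q^+Gz=f^\top y+\tfrac12\|y+Q^+Gz\|_Q^2,$$

which is convex in $(z,y)$. Hence $J(x,z)\triangleq\varphi(x)+\Psi(x,z)+\frac12\|z\|_M^2$ is jointly convex. In particular, $\zeta$ is a finite convex function minus a quadratic. Its ordinary and Clarke directional derivatives therefore exist and agree.

Let $\Gamma(\bar x)=0$ and $x\in X$, and put $h\triangleq(x-\bar x)/2$. Then

$$\begin{aligned}\zeta(\bar x)+\varphi(\bar x)+\Psi(\bar x,\bar x-2h)&\le2\big[\varphi(\bar x)+\Psi(\bar x,\bar x-h)\big]\\&\le2\big[\varphi(\bar x+h)+\Psi(\bar x+h,\bar x)\big]\\&\le\zeta(x)+\varphi(\bar x)+\Psi(\bar x,\bar x-2h)+\|x-\bar x\|_M^2.\end{aligned}$$

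The first inequality is concavity of $\Psi(\bar x,\bullet)$. The second is $\Gamma(\bar x)=0$. The third is midpoint convexity of $J$ between $(x,x)$ and $(\bar x,\bar x-2h)$. Thus $\zeta(x)\ge\zeta(\bar x)-\|x-\bar x\|_M^2$ on $X$, which implies d-stationarity. $\square$

## 5. Convergence analysis

Let $P$ be the orthogonal projector onto $\ker Q$, and put

$$K\triangleq\mathbf E_{\tilde\xi}\big[G^\top PG\big].$$

Assumption (F) says exactly that $K=0$. Below, $\mathbf E$ denotes expectation over the samples.

### 5.1. Some lemmas

**Lemma 5.1.** *Under (2.5), $\sum_\nu\|d^\nu\|_{H_\nu}^2<\infty$ with probability 1.*

*Proof.* Let $\zeta_\alpha(x)\triangleq\varphi(x)+\mathbf E_{\tilde\xi}[\psi_\alpha(x,\tilde\xi)]$. Compare $x^{\nu+1}$ with $x^\nu$ in (3.2). Since $x^\nu$ is independent of the new samples, taking expectations gives

$$\mathbf E\big[\varphi(x^{\nu+1})+\Psi_\nu(x^{\nu+1},x^{\nu+1})\big]+\tfrac12\mathbf E\|d^\nu\|_{H_\nu}^2\le\mathbf E\,\zeta_{\alpha_\nu}(x^\nu).\tag{5.1}$$

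Let $x^{(i)}$ solve (3.1) with $\xi^{\nu,i}$ replaced by an independent copy. Both objectives are strongly convex with modulus $1/\gamma_\nu$. By Lemma 3.1 and $\|W_\nu\|\le C/\sigma_\nu$, their difference is $C/(\sigma_\nu L_\nu)$-Lipschitz on $X$. Adding the quadratic growth inequalities at the two minimizers gives

$$\frac1{\gamma_\nu}\|x^{(i)}-x^{\nu+1}\|^2\le\frac C{\sigma_\nu L_\nu}\|x^{(i)}-x^{\nu+1}\|.$$

Hence $\|x^{(i)}-x^{\nu+1}\|\le C/(\sigma_\nu L_\nu)$. The point $x^{(i)}$ has the same law as $x^{\nu+1}$ and is independent of $\xi^{\nu,i}$. By Lemma 3.1 again,

$$\begin{aligned}\mathbf E\,\zeta_{\alpha_\nu}(x^{\nu+1})&=\mathbf E\big[\varphi(x^{\nu+1})+\psi_{\alpha_\nu}(x^{(i)},\xi^{\nu,i})\big]\\&\le\mathbf E\big[\varphi(x^{\nu+1})+\psi_{\alpha_\nu}(x^{\nu+1},\xi^{\nu,i})\big]+\frac C{\sigma_\nu L_\nu}.\end{aligned}$$

Average over $i$, and use (5.1) and $\zeta_{\alpha_{\nu+1}}\le\zeta_{\alpha_\nu}$:

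$$\tfrac12\mathbf E\|d^\nu\|_{H_\nu}^2\le\mathbf E\,\zeta_{\alpha_\nu}(x^\nu)-\mathbf E\,\zeta_{\alpha_{\nu+1}}(x^{\nu+1})+\frac C{\sigma_\nu L_\nu}.$$

The functions $\zeta_{\alpha_\nu}$ are uniformly bounded on $X$. Summing over $\nu$ shows that the series has finite expectation. $\square$

**Lemma 5.2.** *Under (2.5), with probability 1,*

$$\varepsilon_\nu\triangleq\max_{B\times B}|\Psi_\nu-\Psi|\to0\qquad\text{and}\qquad\widehat{\mathbf E}_\nu[G^\top PG]\to K.$$

*Proof.* By (2.5), $\sum_\nu1/L_\nu<\infty$. So for any bounded measurable function of $\xi$, the variances of its sample averages are summable, and those averages converge almost surely to the mean. Apply this to the entries of $G^\top PG$, and to $\bar\psi_0(x,z,\bullet)$ for $(x,z)$ in a countable dense subset of $B\times B$. By Lemma 3.1, the $\Psi_\nu$ converge to $\Psi$ on that subset and share a Lipschitz constant. They therefore converge uniformly. $\square$

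### 5.2. The convergence theorem

**Theorem 5.3.** *Assume (A)–(E) and (2.5); the latter holds in particular under (2.4). For the original and for the scaled RCS algorithm, the following hold with probability 1.*

(a) *There is a set $\mathcal E$ of indices, depending on the sample path, such that $\sum_{\nu\in\mathcal E}\sigma_\nu<\infty$ and every accumulation point of $\{x^{\nu+1}\}_{\nu\notin\mathcal E}$ is a generalized critical point. At least one such point exists. Under (2.4), $\mathcal E$ contains only $o(\sqrt N)$ of the first $N$ indices.*

(b) *Every accumulation point of the whole sequence $\{x^\nu\}$ is a generalized critical point in each of these cases:*

- (i) *(F) holds, that is, $K=0$;*
- (ii) *$K$ is positive definite;*
- (iii) *the algorithm is the scaled one.*

(c) *Under (F), every accumulation point of $\{x^\nu\}$ is d-stationary or, equivalently, C-stationary.*

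Part (c) contains the second assertion of [11, Theorem 5.6]. Part (b) gives the first assertion when $K$ is zero or nonsingular, and part (a) gives it whenever the iterates converge.

The weaker sampling condition is substantial. For singular $Q$, $\alpha_\nu\asymp\nu^{-\kappa}$ with $\kappa>0$, and $L_\nu\asymp\nu^\tau$, condition (2.5) asks for $\kappa\le1$ and $\tau>1+\kappa$. Condition (2.4) asks for $\kappa\le\frac12$ and $\tau>2+4\kappa$.

### 5.3. Proof of Theorem 5.3

Fix a sample path on which the conclusions of Lemmas 5.1 and 5.2 hold.

*Step 1: the residual bounds the gap.* Let $x=x^{\nu+1}$ and $z\in X$. The objective in (3.2) is no smaller at $x+t(z-x)$ than at $x$. Use the convexity of $\varphi$, apply Lemma 4.2 to each sample, divide by $t$, and let $t\downarrow0$. This gives

$$0\le\varphi(z)-\varphi(x)+\Psi_\nu(z,x)-\Psi_\nu(x,2x-z)+(z-x)^\top r^\nu.$$

Since $z\in X$ is arbitrary,

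$$\Gamma(x^{\nu+1})\le\operatorname{diam}(X)\,\|r^\nu\|+2\varepsilon_\nu.\tag{5.2}$$

*Step 2: proof of (a).* We have $\|r^\nu\|^2\le\|H_\nu\|\,\|d^\nu\|_{H_\nu}^2$ and $\|H_\nu\|\le C/\sigma_\nu$. Lemma 5.1 therefore yields

$$\sum_\nu\sigma_\nu\|r^\nu\|^2<\infty.\tag{5.3}$$

Choose positive $\eta_\nu\to0$ so slowly that $\sum_\nu\sigma_\nu\|r^\nu\|^2/\eta_\nu^2$ is still finite. Let $\mathcal E\triangleq\{\nu\mid\|r^\nu\|>\eta_\nu\}$. Then $\sum_{\nu\in\mathcal E}\sigma_\nu<\infty$, so the complement of $\mathcal E$ is infinite by (2.5). Along the complement, $\Gamma(x^{\nu+1})\to0$ by (5.2), and Lemma 4.1 applies. Under (2.4) we get $\sum_{\nu\in\mathcal E}(\nu+1)^{-1/2}<\infty$, and Kronecker's lemma gives the count $o(\sqrt N)$.

*Step 3: the metrics in (b) are well conditioned.* Recall that $\|H_\nu\|\le C/\sigma_\nu$.

- In case (iii), $H_\nu\succeq\mathbb I/(\gamma\sigma_\nu)$.
- In case (ii), $Q$ is singular, so $\sigma_\nu=\alpha_\nu$ and $Q_{\alpha_\nu}^{-1}\succeq P/\sigma_\nu$. By Lemma 5.2, $H_\nu\succeq(c/\sigma_\nu)\mathbb I$ for large $\nu$.
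- In case (i) we may assume $\gamma_\nu=\gamma$. Since $W_\nu\preceq G^\top Q^+G$, we have $\gamma^{-1}\mathbb I\preceq H_\nu\preceq C\,\mathbb I$.

In each case the condition numbers of the $H_\nu$ are bounded by some $\chi$. Consequently,

$$\|d^\nu\|\,\|r^\nu\|\le\|H_\nu\|\,\|d^\nu\|^2\le\chi\|d^\nu\|_{H_\nu}^2.\tag{5.4}$$

*Step 4: proof of (b) and (c).* Suppose that an accumulation point $\bar x$ has $\Gamma(\bar x)>0$. By the continuity of $\Gamma$, (5.2), and (5.4), there are $\delta,\eta>0$ and $N$ such that, for $\nu\ge N$,

$$\|x^{\nu+1}-\bar x\|\le2\delta\ \Longrightarrow\ \|r^\nu\|\ge\eta\ \Longrightarrow\ \|d^\nu\|\le\frac\chi\eta\|d^\nu\|_{H_\nu}^2.$$

Enlarge $N$ so that $\frac\chi\eta\sum_{\nu\ge N}\|d^\nu\|_{H_\nu}^2\le\delta$. If $k>N$ and $\|x^k-\bar x\|\le\delta$, then backward induction shows that $x^k,x^{k-1},\dots,x^N$ all lie within $2\delta$ of $\bar x$. There are arbitrarily large such $k$, so $\|r^\nu\|\ge\eta$ for all $\nu\ge N$. This contradicts (5.3), because $\sum_\nu\sigma_\nu=\infty$.

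Hence $\Gamma(\bar x)=0$, which proves (b). Part (c) follows from (b) and Proposition 4.3. $\square$

## 6. A counterexample

When $K$ is singular but nonzero, the original algorithm takes steps of order $\alpha_\nu$ in some directions and steps of ordinary size in others. The iterates can then cross a noncritical region infinitely often, too quickly to descend much in the slow direction.

**Theorem 6.1.** *Let $\gamma>0$ and $\kappa\in(0,\frac12]$. There exist*

- *an instance of (2.1) satisfying (A)–(E), with nonrandom data, $n_1=3$, and $\nabla\varphi$ Lipschitz,*
- *a point $x^0\in X$, and*
- *a decreasing sequence $\alpha_\nu\to0$ with $\liminf_\nu\nu^\kappa\alpha_\nu>0$,*

*such that, for any sample sizes, the iterates of the original RCS algorithm have an accumulation point that is not a generalized critical point.*

The sample sizes can be chosen to satisfy (2.4), so the first assertion of [11, Theorem 5.6] is false. Because the data are nonrandom, the example also refutes the corresponding assertion of [11, Theorem 5.8], which concerns the algorithm without sampling.

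We use the Whitney–Glaeser extension theorem [5] in the following form, recorded in [13, Corollary 3.2]. *Let $S\subset\mathbb R^n$, $\phi:S\to\mathbb R$, and $g:S\to\mathbb R^n$ satisfy, for all $x,x'\in S$,*

$$\|g(x')-g(x)\|\le\mu\|x'-x\|,\qquad|\phi(x')-\phi(x)-g(x)^\top(x'-x)|\le\mu\|x'-x\|^2.$$

*Then there is $F\in C^1(\mathbb R^n)$ with $F=\phi$ and $\nabla F=g$ on $S$, whose gradient is $c_W\mu$-Lipschitz. Here $c_W$ is an absolute constant.*

*Proof of Theorem 6.1.* A large number $T\ge3$ will be fixed in Step 3. Constants $C$ depend only on $\gamma$ and $\kappa$, and not on $T$.

*Step 1: the instance.* Let $\beta\triangleq e^{-T/2}<\frac13$ and $X\triangleq\{x\in\mathbb R^3\mid\|x\|\le3\}$. Take the recourse function

$$\psi_0(x)=\min_{y\in\mathbb R^4}\Big\{\sum_{j=1}^3\big(x_jy_j+\tfrac12y_j^2\big)+(1+\beta x_3)\,y_4\ \Big|\ 0\le y_4\le1\Big\}.$$

Here $Q=\operatorname{diag}(1,1,1,0)$, $Gx=(x,\beta x_3)$, and $A=0$, so (B)–(E) hold. For $z\in X$ the optimal $y_4$ is zero, and

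$$\bar\psi_\alpha(x,z)=-\frac{\|z\|^2}{2(1+\alpha)}.$$

The metric is $H_\nu=H(\alpha_\nu)$, where, with $e_3$ the third coordinate vector,

$$H(\alpha)\triangleq\Big(\frac1\gamma+\frac1{1+\alpha}\Big)\mathbb I+\frac{\beta^2}\alpha\,e_3e_3^\top.$$

We shall take $\varphi=\frac12\|\bullet\|^2+F$ with $\nabla F$ being $1$-Lipschitz, so that $\varphi$ is convex and (A) holds. An interior point $x$ of $X$ is then a generalized critical point if and only if $\nabla F(x)=0$. Since (3.2) is a convex program, such a point equals $x^{\nu+1}$ whenever

$$\nabla F(x)=H(\alpha_\nu)(x^\nu-x)-\frac{\alpha_\nu}{1+\alpha_\nu}\,x.\tag{6.1}$$

*Step 2: the prescribed trajectory.* Put $m\triangleq6/\kappa\ge12$ and define

$$\begin{gathered}p(t)\triangleq\big((1+e^{-t})\cos t,\ (1+e^{-t})\sin t,\ e^{-3t}\big),\\ a(t)\triangleq\max(\cos t,0)^2,\qquad s(t)\triangleq e^{-3t}a(t)+e^{-mt},\qquad\alpha(t)\triangleq e^{-6t}.\end{gathered}$$

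The iterates will move along the spiral $p$ with parameter increments $s$. In view of (6.1), we prescribe the gradient

$$g(t)\triangleq H(\alpha(t))\big[p(t-s(t))-p(t)\big]-\frac{\alpha(t)}{1+\alpha(t)}\,p(t),\qquad t\ge T.$$

Call a $C^1$ function on $[T,\infty)$ *small* if it and its derivative are bounded by $Ce^{-3t}$. The function $s$ is small. So is $p(t-s)-p(t)=-s\int_0^1p'(t-us)\,du$, because $p'$ and $p''$ are bounded on $[0,\infty)$. Moreover,

$$\frac{p_3(t-s)-p_3(t)}{\alpha(t)}=3a(t)+3e^{(3-m)t}+e^{3t}\big(e^{3s}-1-3s\big),$$

and the last two terms are small. Therefore

$$g(t)=3\beta^2a(t)\,e_3+g_1(t),\qquad\text{with }g_1\text{ small}.\tag{6.2}$$

Since $|p_3'|=3e^{-3t}$, we get $|g^\top p'|\le Ce^{-3t}$. We may thus prescribe the values $\phi(t)\triangleq-\int_t^\infty g(u)^\top p'(u)\,du$, and $|\phi(t)|\le Ce^{-3t}$.

*Step 3: extension.* Let $T\le t<t'$. Put $\delta\triangleq\min(t'-t,1)$ and $\Delta\triangleq\|p(t')-p(t)\|$. Comparing distances to the third axis gives

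$$\Delta\ge e^{-t}-e^{-t'}\ge\tfrac12e^{-t}\delta.$$

In particular, $p$ is injective. The point $(\cos t,\sin t)$ is the projection of $(p_1(t),p_2(t))$ onto the unit disk, so $|a(t')-a(t)|\le2\Delta$. By (6.2),

$$\|g(t')-g(t)\|\le6\beta^2\Delta+Ce^{-3t}\delta\le Ce^{-T}\Delta.$$

Next we claim that, for $\tau\in\{t,t'\}$,

$$\big|\phi(t')-\phi(t)-g(\tau)^\top\big(p(t')-p(t)\big)\big|\le Ce^{-3t}\delta^2\le Ce^{-T}\Delta^2.$$

If $t'-t\le1$, the left side is $\big|\int_t^{t'}(g(u)-g(\tau))^\top p'(u)\,du\big|$. The integrand is at most $Ce^{-3t}\delta$ in absolute value, by (6.2) and $|p_3'|\le3e^{-3t}$. If $t'-t>1$, each of the three terms is at most $Ce^{-3t}$ in absolute value, by (6.2) and $|p_3(t')-p_3(t)|\le e^{-3t}$. This proves the claim.

The extension theorem thus applies on $S=p([T,\infty))$ with $\mu=Ce^{-T}$. Fix $T$ so large that $c_W\mu\le1$, and that $s\le1$ and $|s'|\le\frac12$ on $[T,\infty)$. We obtain $F$ with a $1$-Lipschitz gradient and $\nabla F(p(t))=g(t)$ for all $t\ge T$.

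*Step 4: the iterates.* Let $t_0\triangleq T$, and let $t_{\nu+1}>t_\nu$ be the unique solution of $t_{\nu+1}-s(t_{\nu+1})=t_\nu$. Since $s$ is continuous and positive, $t_\nu\to\infty$. Also $t_{\nu+1}-t_\nu\to0$. Set $\alpha_\nu\triangleq\alpha(t_{\nu+1})$ and $x^0\triangleq p(T)$. The spiral lies in the interior of $X$, so (6.1) and induction give $x^\nu=p(t_\nu)$ for every $\nu$.

The sequence $\alpha_\nu$ decreases to zero, and we check its rate. If $t_\nu\ge T+3\pi$, then $[t_\nu-3\pi,t_\nu]$ contains an interval of length $\pi$ on which $a=0$. The steps $[t_{j-1},t_j]$ that end in this interval have total length at least $\pi-1>1$. Each has length at most $e^{-m(t_\nu-3\pi)}$, and there are at most $\nu$ of them. Hence $\nu\ge e^{m(t_\nu-3\pi)}$, that is,

$$\alpha_{\nu-1}=e^{-6t_\nu}\ge e^{-18\pi}\nu^{-\kappa}.$$

Finally, the $t_\nu$ tend to infinity with vanishing increments, so $\bar x=(1,0,0)$ is an accumulation point of $\{x^\nu\}$. It is interior to $X$, and by (6.2),

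$$\nabla F(\bar x)=\lim_{k\to\infty}g(2\pi k)=3\beta^2e_3\ne0.$$

Thus $\bar x$ is not a generalized critical point. $\square$

## 7. Conclusions

Under (A)–(E) and (2.4), the original RCS algorithm can have noncritical accumulation points. Under (A)–(E) and the weaker condition (2.5), almost surely all accumulation points are generalized critical once a sparse set of iterates is removed. No removal is needed when $K$ is zero or nonsingular, or when $\gamma$ is replaced by $\gamma\sigma_\nu$.

Our example has a rank-one $K$, a nonzero $Q$, and a first-stage cost and regularization sequence built for the purpose. We have not determined whether the original assertion holds for singular nonzero $K$ when $Q=0$, or when $\varphi$ is linear and $X$ is polyhedral.
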